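\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Fundamental Limits of Learning High-dimensional\\
Log-concave Distributions in Noisy Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
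We determine, up to logarithmic factors in the exponent, how many samples are needed to learn an arbitrary log-concave distribution on $\R^K$ when every sample is corrupted by additive Gaussian noise. For total variation (TV) error $\eps$, the answer is
\[
n=\exp\widetilde{\Theta}\Big(K+\frac{K^2}{\eps^2\,\SNR^2}\Big),
\]
where $\SNR$ is the signal-to-noise ratio. The exponent keeps its noiseless order down to $\SNR\approx\sqrt K/\eps$, and no further. More generally, for distributions whose surface-to-volume ratio is at most $S$, the second term becomes $S^2/(\eps^2\SNR^2)$, again with a matching lower bound. The upper bound saves a factor of $K$ in the noise term over classical kernel deconvolution. It rests on a monotonicity formula: for two log-concave distributions, the ratio of the symmetrized Kullback--Leibler divergence to the squared Wasserstein distance never increases when Gaussian noise is added. The noise term in the lower bound is already forced by a single pair of product distributions.
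\end{abstract}

\noindent\textbf{Keywords:} Sample Complexity, Deconvolution, Log-concave Distributions, Heat Flow, Total Variation Distance

\section{Introduction}\label{sec:intro}

In spectral unmixing and in the analysis of mixed tissues, a measurement is commonly modeled as a random point of an unknown convex region plus sensor noise. The object of interest is the distribution before the noise was added. For uniform distributions on simplices in $\R^K$, \citet{saberi} approach this problem in two stages. They first learn the noisy distribution, and then argue through the Fourier transform that close noisy distributions come from close simplices. They report a cost of $e^{O(K/\SNR^2)}$ for the second stage and a transition at $\SNR\approx\sqrt K$. They also suggest that such a recovery argument should apply to other structured families.

The natural family in which to pose this question is that of log-concave distributions. It contains the uniform distribution on every convex body, as well as Gaussian and exponential laws, and it is closed under projections and convolutions. The obstacle is the recovery stage. Plancherel's theorem controls the $L^2$ distance, and for log-concave densities the passage between $L^2$ and TV can lose a factor exponential in $K$. Deconvolution kernels avoid this passage, but they pay for the required resolution separately in each coordinate.

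We study the model
\begin{equation}\label{eq:model}
\boldsymbol y_i=\boldsymbol x_i+\boldsymbol z_i,\qquad i=1,\dots,n,
\end{equation}
where the $\boldsymbol x_i$ follow an unknown log-concave distribution $P$, the $\boldsymbol z_i$ follow $\mathcal N(0,\sigma^2I)$, and all these vectors are independent. We scale $P$ to have variance of order one in every direction, and put $\SNR=1/\sigma$.

\textbf{Our Results}: Let $n^*$ be the number of samples needed to reach TV error $\eps$ over all such $P$ with perimeter at most $S$. The perimeter extends the surface-to-volume ratio to densities. It is of order $\sqrt K$ for balls and Gaussians, of order $K$ for cubes and simplices, and never more than $24K$. With $\rho=S/(\eps\,\SNR)$, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
c\Big(K+\frac{\rho^2}{\log^6(e+\rho)}\Big)\;\le\;\log(2n^*)\;\le\;C\,(K+\rho^2)\log\frac K\eps .
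\end{equation}
The constants are absolute. The result holds for every $K$, every sufficiently small $\eps$, all $4\sqrt K\le S\le 24K$, and all $\SNR\ge\eps/S$. It has three consequences.
\begin{itemize}
\item For the whole log-concave class, the exponent is of the noiseless order $K$ precisely when $\SNR\gtrsim\sqrt K/\eps$, up to logarithms. Noise at this level is far from negligible: for fixed $\eps$ and large $K$, it pushes almost every sample from a cube outside the cube.
\item At $\SNR=1$, learning takes $\exp\widetilde\Theta(K^2/\eps^2)$ samples, against $\exp\widetilde\Theta(K)$ without noise. Equivalently, the minimax risk is $\min\{1,K/\sqrt{\log n}\}$ up to powers of $\log\log n$, uniformly in $K$.
\item Every log-concave family of perimeter at most $S$ can be learned at a cost of $e^{\widetilde O(1+\rho^2)}$ times its metric entropy. Some two-element families require $e^{\widetilde\Omega(\rho^2)}$ samples. For $S\asymp\sqrt K$ and fixed $\eps$, this cost has the form $e^{K/\SNR^2}$ that appears in \citet{saberi}, up to logarithms in the exponent.
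\end{itemize}

\subsection{Related Work}

Earlier work falls into three groups: (i) learning convex models, (ii) deconvolution, and (iii) the heat flow of log-concave measures.

Noiseless simplices were studied by \citet{anderson} and \citet{najafi}, and noisy ones by \citet{saberi} and \citet{li}. \citet{boush} extend the Fourier approach to sample-compressible families under a low-frequency assumption in $L^2$. For noiseless log-concave estimation, minimax rates in Hellinger distance are due to \citet{kimsam} and \citet{kur}. The latter also show that exponentially many samples in $K$ are necessary, so the first term of our lower bound is known in essence. We prove it for our normalized class.

Logarithmic rates for Gaussian deconvolution over smoothness classes go back to \citet{carroll} and \citet{fan}. See \citet{scricciolo} for recent multivariate deconvolution results in $L^1$. \citet{brunel} estimate convex supports under Gaussian noise. These works treat the dimension as fixed. In our setting a product kernel needs bandwidth about $\eps/S$ in each coordinate. It therefore inverts the noise at frequencies of squared norm $KS^2/\eps^2$, which leads to an exponent $K\rho^2$ in place of $\rho^2$. Our lower bound uses an oscillating perturbation, as do \citet{fan} and \citet{brunel}. We know of no earlier matching bounds for log-concave deconvolution in TV.

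The closest antecedent of our method is \citet{kp}. They show that $\chi^2(Q*\gamma_t\|P*\gamma_t)$ is log-convex in the variance $t$ of the Gaussian $\gamma_t$ when $P$ is log-concave and $dQ/dP$ is regular; see also \citet{ko}. This does not apply directly to two arbitrary log-concave laws, whose $\chi^2$ divergence can be infinite at every $t$ even when they are close in TV. Theorem~\ref{thm:mono} is a symmetric, nonlinear counterpart that needs no such assumption. Monotone quotients are a classical route to backward uniqueness \citep{agmon}. We also borrow the tangent-line inequalities along an optimal coupling that underlie the HWI inequality \citep{ov,cordero}, and one step of stochastic localization \citep{eldan}.

Section~\ref{sec:prelim} sets up the problem and outlines the method. Section~\ref{sec:upper} gives the upper bound, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

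\section{Preliminaries and Summary of Method}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. We write $\TV$, $\KL$ and $W_2$ for total variation distance, Kullback--Leibler divergence and quadratic Wasserstein distance. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$. For a distribution $P$, put $P_t=P*\gamma_t$ and $P_0=P$, and denote densities by the corresponding lowercase letters. Both $\TV(P_t,Q_t)$ and $W_2(P_t,Q_t)$ are nonincreasing in $t$.

A distribution is \emph{log-concave} if it has a density $e^{-V}$ with $V:\R^K\to(-\infty,\infty]$ convex. It is \emph{$T$-strongly log-concave} if $V(x)-|x|^2/(2T)$ is convex. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $P$ is log-concave and $t>0$, then $p_t=e^{-V_t}$ is smooth and positive, with $0\preceq\nabla^2V_t\preceq I/t$. Locally uniformly in $t>0$, the density $p_t$ decays exponentially and all derivatives of $V_t$ grow at most polynomially \citep[Section 2]{kp}. This justifies our differentiations under the integral sign and integrations by parts.
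\item[(F2)] If $P$ is $T$-strongly log-concave, then $P_t$ is $(T+t)$-strongly log-concave \citep{bl}. Also $W_2^2(R,P)\le 2T\,\KL(R\|P)$ for every distribution $R$ \citep{ov,cordero}.
\item[(F3)] Marginals of log-concave laws are log-concave. A log-concave density on $\R$ with variance $v$ is bounded by $v^{-1/2}$ \citep[Section 5]{lv}.
\end{itemize}

\begin{definition}[Perimeter]
The perimeter of $P$ is $\Per(P)=\sup_{t>0}\int|\nabla p_t|$. The class $\LL_{K,S}$ consists of all log-concave $P$ on $\R^K$ with $\frac12I\preceq\Cov(P)\preceq 2I$ and $\Per(P)\le S$.
\end{definition}

For a smooth density, $\Per(P)=\int|\nabla p|$. For the uniform law on a convex body, it is the surface area divided by the volume. It plays the role of the isoperimetricity parameters of \citet{najafi}.

\subsection{Formal Problem Definition}

Let $n^*=n^*(K,S,\sigma,\eps)$ be the least positive integer $n$ for which some estimator $\widehat P=\widehat P(\boldsymbol y_1,\dots,\boldsymbol y_n)$ in the model \eqref{eq:model} satisfies
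\[
\sup_{P\in\LL_{K,S}}\E\,\TV(\widehat P,P)\le\eps .
\]
There is no restriction on running time. The noise level $\sigma$ is known. This cannot be avoided, since the class contains Gaussians of different variances.

\subsection{Summary of Our Method}

\textbf{Error Upper Bound.} Noise of variance $s\approx\eps^2/S^2$ changes $P$ very little, so it suffices to learn $P_s$. At the observed variance $t\approx\sigma^2$, the law $P_t$ can be learned to error $\delta$ from $e^{\widetilde O(K)}/\delta^2$ samples. The main task is to transfer accuracy from level $t$ to level $s$. We prove that an error $\delta$ at level $t$ becomes an error of at most $8\sqrt{Kt/s}\;\delta^{s/(34t)}$ at level $s$. It is essential that the prefactor is polynomial in $K$, because its logarithm is multiplied by $t/s$ in the final exponent.

\textbf{Error Lower Bound.} We round off the jump of the exponential density in a layer of width about $\eps/S$. The logarithm of the density is strongly curved in that layer, so a fast oscillation can be added there without losing log-concavity. Doing this in about $S$ coordinates changes the law by $\eps$ in TV, and the noise erases the change almost completely.

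\section{Statistical Learning of Noisy Log-concave Distributions}\label{sec:upper}

The upper bound has three steps.

(\textit{Smoothing}): We bound the effect of a small amount of noise by the perimeter.

(\textit{Density Selection}): We estimate the noisy density and select a member of the class that fits it.

(\textit{Recoverability from Noise}): We show that a good fit after noise implies a good fit before noise.

\subsection{Smoothing}

\begin{lemma}\label{lem:per}
Let $P$ be log-concave on $\R^K$. (i) For every $s>0$, we have $\TV(P,P_s)\le\frac12\sqrt s\,\Per(P)$. (ii) If $\Cov(P)\succeq\frac12I$, then $\Per(P)\le24K$.
\end{lemma}

Thus $\LL_{K,24K}$ carries no perimeter constraint. Bounds of this kind are known \citep{ek,egt}, and a short proof is in Appendix~\ref{app:learn}.

\subsection{Density Selection}

The next lemma is a log-concave version of the bounds for smoothed empirical measures in \citet{goldfeld}. It is also proved in Appendix~\ref{app:learn}.

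\begin{lemma}\label{lem:kernel}
Let $P$ be log-concave with $\Cov(P)\preceq2I$, and let $u>0$ satisfy $u\ge\sigma^2$. In the model \eqref{eq:model}, the function $\widehat f=\frac1n\sum_i\gamma_u(\cdot-\boldsymbol y_i)$ satisfies
\[
\E\,\|\widehat f-p_{\sigma^2+u}\|_1\le n^{-1/2}\,3^K(1+1/u)^{K/4}.
\]
\end{lemma}

Our estimator is a distribution $Q\in\LL_{K,S}$ that nearly minimizes $\|q_{\sigma^2+u}-\widehat f\|_1$. Since it is itself log-concave, the results below apply to it.

\subsection{Recoverability from Noise}

For distinct log-concave distributions $P,Q$ and $t>0$, define
\[
w(t)=W_2^2(P_t,Q_t),\qquad J(t)=\KL(P_t\|Q_t)+\KL(Q_t\|P_t),\qquad N(t)=\frac{J(t)}{w(t)}.
\]
If $Q$ differs from $P$ by a small, rapid oscillation of frequency $\omega$, then $N$ is about $|\omega|^2$. So $N$ measures the frequency of the difference without using the Fourier transform.

\begin{theorem}[Monotonicity of Frequency]\label{thm:mono}
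For distinct log-concave $P,Q$ on $\R^K$, the function $N$ is nonincreasing on $(0,\infty)$. Moreover, for $0<s\le t$,
\begin{equation}\label{eq:two}
w(t)\ge w(s)\,e^{-(t-s)N(s)},\qquad J(t)\le J(s)\,e^{-(t-s)N(t)/4}.
\end{equation}
\end{theorem}

The first inequality says that a difference of low frequency survives further noise. The second says that a difference of high frequency must already be small. Together they give the following bound.

\begin{theorem}[Comparison of Two Noise Levels]\label{thm:holder}
For all log-concave $P,Q$ on $\R^K$ and all $0<s\le t$,
\[
\TV(P_s,Q_s)\le 8\sqrt{Kt/s}\;\TV(P_t,Q_t)^{s/(34t)}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:recover}. Neither assumes anything about covariance, support or smoothness. Without log-concavity, the prefactor in Theorem~\ref{thm:holder} must be exponential in $K$, even if one of the two laws is Gaussian (Remark~\ref{rem:needed}).

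Given $S>0$, $\sigma\ge0$ and $0<\eps\le\frac12$, set
\begin{equation}\label{eq:par}
\rho=\frac{\sigma S}{\eps},\quad s=\frac{\eps^2}{4S^2},\quad t=s+2\sigma^2,\quad r=\frac ts=1+8\rho^2,\quad \delta=\Big(\frac{\eps}{16\sqrt{Kr}}\Big)^{34r}.
\end{equation}
Then $\log(1/\delta)\le C(1+\rho^2)\log\big(K(1+\rho)/\eps\big)$.

\begin{corollary}[Recoverability from Gaussian Noise]\label{cor:rec}
If $P,Q$ are log-concave with perimeter at most $S$, then
\begin{equation}\label{eq:rec}
\TV(P,Q)\le\frac\eps2+\frac\eps2\Big(\frac{\TV(P_t,Q_t)}{\delta}\Big)^{1/(34r)}.
\end{equation}
In particular, $\TV(P_{\sigma^2},Q_{\sigma^2})\le\delta$ implies $\TV(P,Q)\le\eps$.
\end{corollary}

Indeed, Lemma~\ref{lem:per}(i) gives $\TV(P,Q)\le\eps/2+\TV(P_s,Q_s)$, and Theorem~\ref{thm:holder} bounds the last term.

\begin{theorem}[Learnability from Noisy Samples]\label{thm:upper}
With the parameters \eqref{eq:par}, expected TV error at most $\eps$ is achievable in each of the following cases.
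\begin{itemize}
\item[(i)] $P\in\LL_{K,S}$, and $n\ge4\cdot9^K\big(1+\frac1{\sigma^2+s}\big)^{K/2}\,\delta^{-2}$.
\item[(ii)] $P$ belongs to a known family of log-concave laws of perimeter at most $S$, which is covered by TV balls of radius $\delta/8$ around $m$ of its members, and $n\ge32\,\delta^{-2}\log(24m^2/\delta)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:learn}.

\section{Non-asymptotic Impossibility Results}\label{sec:lower}

The exponent $\rho^2$ in Corollary~\ref{cor:rec} is optimal up to logarithms.

\begin{theorem}[An Indistinguishable Pair]\label{thm:pair}
There are absolute constants $c,\rho_0>0$ with the following property. Let $4\sqrt K\le S\le24K$, $0<\eps\le\frac18$ and $\sigma\le S/\eps$, and suppose that $\rho=\sigma S/\eps\ge\rho_0$. Then there are product distributions $P,Q\in\LL_{K,S}$ with
\[
\TV(P,Q)\ge4\eps,\qquad \TV(P_{\sigma^2},Q_{\sigma^2})\le\exp\big(-c\rho^2/\log^6\rho\big).
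\]
Consequently, $\log(2n^*)\ge c\rho^2/\log^6\rho$.
\end{theorem}

Without noise, this pair can be distinguished from $O(1/\eps^2)$ samples, so the difficulty is caused by the noise alone. When the noise is small, the size of the class is the obstacle.

\begin{lemma}\label{lem:clean}
If $S\ge4\sqrt K$, $\eps<1/6400$ and $\sigma\ge0$, then $\log(2n^*)\ge K/50$.
\end{lemma}

Combining the upper and lower bounds gives the main result. All three statements are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Sample Complexity of Log-concave Deconvolution]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $K\ge1$, $4\sqrt K\le S\le24K$, $0<\eps<1/6400$ and $0\le\sigma\le S/\eps$,
\[
c\Big(K+\frac{\rho^2}{\log^6(e+\rho)}\Big)\le\log(2n^*)\le C\,(K+\rho^2)\log\frac K\eps,\qquad \rho=\frac{\sigma S}\eps .
\]
The case $S=24K$ is the class of all log-concave distributions with $\frac12I\preceq\Cov(P)\preceq2I$.
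\end{theorem}

\section{Conclusions}\label{sec:conc}

Up to logarithms, the exponent in the sample complexity of log-concave deconvolution is the sum of two terms. One is the dimension, which is present without noise. The other is the square of perimeter times noise level divided by accuracy. For the whole class, the two terms meet at $\SNR\approx\sqrt K/\eps$.

Some questions remain open. We have not determined the logarithmic factors in \eqref{eq:main}, and we give no running time for the estimator. The upper bound covers uniform distributions on all convex bodies in the class, but the pair in Theorem~\ref{thm:pair} is not uniform. Convex bodies and smaller families may therefore tolerate more noise than the full class.

\begin{thebibliography}{99}\small
\bibitem[Agmon and Nirenberg(1967)]{agmon} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 20, 1967.
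\bibitem[Anderson et al.(2013)]{anderson} J. Anderson, N. Goyal, and L. Rademacher. Efficient learning of simplices. \emph{COLT}, 2013.
\bibitem[Boushehrian and Najafi(2025)]{boush} A. Boushehrian and A. Najafi. Robust learnability of sample-compressible distributions under noisy or adversarial perturbations. arXiv:2506.06613, 2025.
\bibitem[Brascamp and Lieb(1976)]{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Brunel et al.(2018)]{brunel} V.-E. Brunel, J. M. Klusowski, and D. Yang. Estimation of convex supports from noisy measurements. arXiv:1804.09879, 2018.
\bibitem[Carroll and Hall(1988)]{carroll} R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83, 1988.
\bibitem[Cordero-Erausquin(2002)]{cordero} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.
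\bibitem[Devroye and Lugosi(2001)]{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Eldan(2013)]{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Eldan and Klartag(2014)]{ek} R. Eldan and B. Klartag. Dimensionality and the stability of the Brunn--Minkowski inequality. \emph{Ann. Sc. Norm. Super. Pisa}, 13, 2014.
\bibitem[Eskenazis et al.(2026)]{egt} A. Eskenazis, A. Giannopoulos, and N. Tziotziou. Functional perimeter and the dimensional Brunn--Minkowski inequality for log-concave measures. arXiv:2605.02747, 2026.
\bibitem[Fan(1991)]{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Goldfeld et al.(2020)]{goldfeld} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
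\bibitem[Kim and Milman(2012)]{km} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
\bibitem[Kim and Samworth(2016)]{kimsam} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Klartag and Ordentlich(2024)]{ko} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem[Klartag and Putterman(2021)]{kp} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.
\bibitem[Kur et al.(2019)]{kur} G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.
\bibitem[Li et al.(2026)]{li} J. Li, Y. Guo, and Z. Zeng. Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576, 2026.
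\bibitem[Lov\'asz and Vempala(2007)]{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem[Najafi et al.(2021)]{najafi} A. Najafi, S. Ilchi, A. H. Saberi, S. A. Motahari, B. H. Khalaj, and H. R. Rabiee. On statistical learning of simplices: Unmixing problem revisited. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Otto and Villani(2000)]{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem[Saberi et al.(2025)]{saberi} S. A. H. Saberi, A. Najafi, A. Motahari, and B. Khalaj. Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101, 2025.
\bibitem[Scricciolo(2026)]{scricciolo} C. Scricciolo. Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a $1$-Wasserstein equivalence. arXiv:2610.11760, 2026.
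\end{thebibliography}

\appendix

\section{Proofs for Statistical Learning of Noisy Log-concave Distributions}\label{app:learn}

\begin{proof}[Proof of Lemma \ref{lem:per}]
(i) Let $Z$ be a standard Gaussian vector and $v>0$. Then
\[
\|p_{v+s}-p_v\|_1\le\E\|p_v(\cdot-\sqrt sZ)-p_v\|_1\le\sqrt s\int\E|\ip{\nabla p_v}{Z}|\le\sqrt s\,\Per(P).
\]
Let $v\to0$, so that $p_v\to p$ and $p_{v+s}\to p_s$ in $L^1$.

(ii) We may assume that $P$ is centered. Fix $t>0$, write $p_t=e^{-V}$, and let $X,X'$ be independent with law $P_t$. Integration by parts gives $\E\ip{\nabla V(X)}{X-z}=K$ for every $z$. Taking $z$ to be a minimizer of $V$ and using convexity, we get $\E V(X)-\min V\le K$. Convexity also gives
\[
\ip{\nabla V(X)}{X'}\le\big[V(X')-\min V\big]+\big[V(0)-V(X)+\ip{\nabla V(X)}{X}\big].
\]
Both brackets are nonnegative. Each has mean at most $K$, where for the second we use Jensen's inequality $V(0)\le\E V(X)$. The left side has mean zero, so $\E|\ip{\nabla V(X)}{X'}|\le4K$.

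By (F3), for a unit vector $\theta$ the density of $\ip{\theta}{X'}$ is at most $\sqrt2$. Hence $\E|\ip\theta{X'}|\ge1/(4\sqrt2)$. Conditioning on $X$, we obtain $\int|\nabla p_t|=\E|\nabla V(X)|\le16\sqrt2\,K\le24K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
We have $\E\widehat f=p_{\sigma^2+u}$ and $\gamma_u^2=(4\pi u)^{-K/2}\gamma_{u/2}$. Put $f=p_{\sigma^2+u/2}$. Bounding the variance of $\widehat f(x)$ by a second moment gives
\[
\E\|\widehat f-p_{\sigma^2+u}\|_1\le n^{-1/2}(4\pi u)^{-K/4}\int\sqrt f .
\]
Let $x_0$ maximize $f$. Log-concavity gives $\sqrt{f(x)f(x_0)}\le f((x+x_0)/2)$, so $\int\sqrt f\le2^Kf(x_0)^{-1/2}$. The entropy of $f$ is at least $-\log f(x_0)$. Since the covariance of $f$ is at most $(2+2u)I$, the entropy is at most $\frac K2\log(4\pi e(1+u))$. Therefore $\int\sqrt f\le2^K(4\pi e(1+u))^{K/4}$. The claim follows from $2e^{1/4}\le3$.
\end{proof}

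\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:rec} and Jensen's inequality, it suffices to find a log-concave estimator $\widehat P$ of perimeter at most $S$ with $\E\TV(\widehat P_t,P_t)\le\delta$.

(i) Form $\widehat f$ with $u=\sigma^2+s$, so that $\sigma^2+u=t$. Enumerate a countable TV-dense subset of $\LL_{K,S}$. Let $\widehat P$ be its first member that minimizes $\|q_t-\widehat f\|_1$ over $Q\in\LL_{K,S}$ up to an additive $\delta$. Then $\TV(\widehat P_t,P_t)\le\|\widehat f-p_t\|_1+\delta/2$. By Lemma~\ref{lem:kernel}, the expectation of the right side is at most $\delta$.

(ii) Add independent Gaussian noise to obtain samples from $P_t$. We use the minimum distance estimate of \citet[Theorem 6.3]{dl}, combined with Hoeffding's inequality. Given $m$ candidate densities and $n\ge\log(3m^2/\eta)/(2\eta^2)$ samples, it selects, with probability at least $1-\eta$, a candidate whose TV error is at most three times the best error plus $4\eta$. Take $\eta=\delta/8$, and use as candidates the $m$ centers convolved with $\gamma_t$. The expected error at level $t$ is at most $3\eta+4\eta+\eta=\delta$. Output the corresponding center.
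\end{proof}

\section{Recoverability from Noise}\label{app:recover}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Gaussian convolution is injective, so $w$ and $J$ are positive. They are finite by (F1). Fix $t>0$ and write $p_t=e^{-V}$, $q_t=e^{-U}$ and $\varphi=V-U$. Let $(X,Y)$ be a $W_2$-optimal coupling of $P_t$ and $Q_t$, and define
\[
D=\E\ip{\nabla V(X)-\nabla U(Y)}{Y-X}.
\]

\emph{The derivative of $J$.} Both densities solve the heat equation $\partial_tf=\frac12\Delta f$. Integration by parts gives
\[
\frac d{dt}\KL(P_t\|Q_t)=\frac12\int\Delta p_t\,\log\frac{p_t}{q_t}-\frac12\int\frac{p_t}{q_t}\,\Delta q_t=-\frac12\int|\nabla\varphi|^2p_t .
\]
Adding the symmetric identity, we see that $J$ is continuously differentiable with
\begin{equation}\label{eq:Jprime}
-2J'(t)=\E|\nabla\varphi(X)|^2+\E|\nabla\varphi(Y)|^2 .
\end{equation}

\emph{The derivative of $w$.} The heat equation is the continuity equation with velocity $\frac12\nabla V_t$. By (F1), this field is smooth and globally Lipschitz in space. Its flow $\Phi_h$ from time $t$ to time $t+h$ therefore carries $P_t$ to $P_{t+h}$ for $|h|\le t/2$. This is the flow used by \citet{km}. The ratio $|\Phi_h(x)-x|/(|h|(1+|x|))$ is bounded, locally uniformly in $t$. The same holds for the flow $\Psi_h$ of $Q$.

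It follows that $w$ is locally Lipschitz. By dominated convergence, for $h$ of either sign,
\[
w(t+h)\le\E|\Phi_h(X)-\Psi_h(Y)|^2=w(t)-hD+o(|h|).
\]
So $w'(t)=-D$ wherever $w$ is differentiable. We restrict to such $t$. Since $w$ is nonincreasing, $D\ge0$.

\emph{Convexity.} We have $J=\E[V(Y)-V(X)]+\E[U(X)-U(Y)]$. Since $V$ and $U$ are convex, each increment lies between the directional derivatives at its two endpoints. Thus
\begin{equation}\label{eq:tangent}
D\;\le\;J\;\le\;\E\ip{\nabla V(Y)-\nabla U(X)}{Y-X}.
\end{equation}
Adding $D$ to the second inequality yields
\[
J+D\le\E\ip{\nabla\varphi(X)+\nabla\varphi(Y)}{Y-X}.
\]
By Cauchy--Schwarz and \eqref{eq:Jprime}, $(J+D)^2\le-4wJ'$. Now use $(J+D)^2\ge\max\{4JD,J^2\}$ and the first inequality in \eqref{eq:tangent}. For almost every $t$, we obtain
\[
-\frac{J'}J\ \ge\ \frac Dw=-\frac{w'}w,\qquad\quad -\frac{w'}{w}\le N,\qquad\quad -\frac{J'}J\ge\frac N4 .
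\]
The first inequality shows that the locally Lipschitz function $\log N$ is nonincreasing. Integrating the other two over $[s,t]$, where $N(t)\le N\le N(s)$, gives \eqref{eq:two}.
\end{proof}

We first prove Theorem~\ref{thm:holder} for strongly log-concave laws, where TV controls $W_2$.

\begin{lemma}\label{lem:strong}
Let $0<s\le t$ and $T=2t$. If $P,Q$ are $T$-strongly log-concave, then
\[
\TV(P_s,Q_s)\le6\sqrt{Kt/s}\;\TV(P_T,Q_T)^{s/(34t)}.
\]
\end{lemma}

\begin{proof}
Put $d=\TV(P_T,Q_T)$. The claim is trivial if $P=Q$ or $d>\frac12$, so assume otherwise. The distribution with density $\min\{p_T,q_T\}/(1-d)$ has KL divergence at most $-\log(1-d)\le2d$ with respect to each of $P_T$ and $Q_T$. These two laws are $2T$-strongly log-concave. By (F2) and the triangle inequality, $w(T)\le32Td$.

Since $W_2(P,P_T)\le\sqrt{KT}$, and likewise for $Q$, it follows that $W_2(P,Q)\le4\sqrt T+2\sqrt{KT}$. With $\Lambda=36KT$, we thus have
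\[
W_2^2(P,Q)\le\Lambda,\qquad w(T)\le\Lambda d .
\]
Two Gaussians with covariance $(s/2)I$ and means $x,y$ have KL divergence $|x-y|^2/s$. Averaging over an optimal coupling of $P$ and $Q$, and using the joint convexity of KL, we get $J(s/2)\le2\Lambda/s$.

Put $z=sN(s)$ and $\lambda=T/s$. Apply the second inequality of \eqref{eq:two} on $[s/2,s]$, and the first on $[s,T]$. This gives
\[
J(s)\le\frac{2\Lambda}s\,e^{-z/8},\qquad
J(s)=\frac zs\,w(s)\le\frac zs\,e^{(\lambda-1)z}\,w(T)\le\frac{2\Lambda}s\,d\,e^{\lambda z}.
\]
Take the geometric mean of these bounds with weights $8\lambda/(8\lambda+1)$ and $1/(8\lambda+1)$. The unknown $z$ cancels, and
\[
J(s)\le\frac{2\Lambda}s\,d^{1/(8\lambda+1)}=144\,\frac{Kt}s\,d^{1/(8\lambda+1)}.
\]
Pinsker's inequality gives $4\TV(P_s,Q_s)^2\le J(s)$. Finally, $16\lambda+2\le34t/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We condition on an independent noisy observation, which makes both laws strongly log-concave. Put $T=2t$ and $\eta=\TV(P_t,Q_t)$. Let $X\sim P$, and let $Z,Z'$ be standard Gaussian vectors, all independent. Set $Y=X+\sqrt TZ'$. The conditional law $P^y$ of $X$ given $Y=y$ has density proportional to $p(x)\gamma_T(y-x)$, so it is $T$-strongly log-concave.

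For $v>0$, the law of $(Y,X+\sqrt vZ)$ is $\Pi^P_v=P_T(dy)\,(P^y)_v(dx)$. Define $Q^y$ and $\Pi_v^Q$ in the same way, and let $d_v(y)=\TV\big((P^y)_v,(Q^y)_v\big)$. The hybrid law $P_T(dy)\,(Q^y)_v(dx)$ is at TV distance $\E\,d_v(Y)$ from $\Pi_v^P$. It is at distance $\TV(P_T,Q_T)\le\eta$ from $\Pi_v^Q$. Hence
\begin{equation}\label{eq:hybrid}
\big|\E\,d_v(Y)-\TV(\Pi_v^P,\Pi_v^Q)\big|\le\eta .
\end{equation}

For $v=T$, the two observations are equivalent to their average and their difference. The average is $X$ plus Gaussian noise of variance $t$. The difference is independent of the average, and its law does not depend on $P$. Thus $\TV(\Pi^P_T,\Pi^Q_T)=\eta$, and \eqref{eq:hybrid} gives $\E\,d_T(Y)\le2\eta$.

Now use \eqref{eq:hybrid} with $v=s$, apply Lemma~\ref{lem:strong} for each $y$, and then use Jensen's inequality:
\[
\TV(P_s,Q_s)\le\TV(\Pi_s^P,\Pi_s^Q)\le\eta+6\sqrt{Kt/s}\,(2\eta)^{s/(34t)}\le8\sqrt{Kt/s}\;\eta^{s/(34t)}.\qedhere
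\]
\end{proof}

\begin{remark}\label{rem:needed}
Log-concavity of both laws is needed. Let $P=\mathcal N(0,I)$. By Lemma~\ref{lem:kernel} with $\sigma=0$ and $u=1$, some $Q$ supported on $144^K$ points has $\TV(P_1,Q_1)\le3^{-K}$. Take $s=10^{-7}$, and consider the union of the balls of radius $2\sqrt{sK}$ around these points. Its $Q_s$-mass is at least $3/4$ by Markov's inequality. Each ball has volume at most $(8\pi es)^{K/2}$, so the $P_s$-mass of the union is at most $144^K(4es)^{K/2}\le1/4$. Hence $\TV(P_s,Q_s)\ge1/2$.
\end{remark}

\section{Proofs for Non-asymptotic Impossibility Results}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Set
\[
M=8\log\rho,\qquad a=\frac{c_1}{M^2},\qquad h=\frac{C_1\eps M^4}S,\qquad k=\lceil S/24\rceil .
\]
The absolute constants $c_1$, $C_1$ and $\rho_0$ are chosen in that order. We have $k\le K$ and $S/24\le k\le S$. The assumption $\sigma\le S/\eps$ gives $S/\eps\ge\sqrt\rho$, so $h\le C_1M^4/\sqrt\rho$. Thus $h\to0$ and $M\to\infty$ as $\rho\to\infty$, uniformly in the other parameters. In particular, we may assume that $h\le\frac12$ and $M\ge1$.

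\emph{The oscillation.} Let $F(\xi)=\exp(-\cosh(\xi/2))$ and $\phi(y)=\frac1{2\pi}\int F(\xi)e^{i\xi y}d\xi$. The function $\phi$ is real, even and not identically zero. The function $F$ is entire, with $|F(\xi+i\beta)|=\exp(-\cos(\beta/2)\cosh(\xi/2))$. Shifting the contour to $\beta=\pm2$ shows that $|\phi^{(j)}(y)|\le Ce^{-2|y|}$ for $j=0,1,2$. Define
\[
\psi(y)=\phi(y)\sin(My).
\]
Then $\psi$ is odd, and $|\psi^{(j)}(y)|\le CM^je^{-2|y|}$ for $j=0,1,2$.

\emph{Two densities on the line.} Let
\[
p(x)=\frac1\zeta\cdot\frac{e^{-x}}{1+e^{-x/h}},\qquad q(x)=p(x)+a\,\psi(x/h),
\]
where $\zeta$ normalizes $p$. We have $\zeta p(x)\le e^{-|x|}$, and so $\zeta\le2$. Since $\psi$ is odd, $\int q=1$. The function $\kappa(y)=1/p(hy)=\zeta(e^{hy}+e^{-(1-h)y})$ satisfies
\[
|\kappa^{(j)}(y)|\le4e^{|y|}\quad(j=0,1,2),\qquad(\log\kappa)''(y)=\frac1{4\cosh^2(y/2)}\ge\frac{e^{-|y|}}4 .
\]
In particular, $p$ is log-concave.

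Write $q(hy)=p(hy)(1+g(y))$ with $g=a\psi\kappa$. Then $|g^{(j)}(y)|\le CaM^je^{-|y|}$ for $j=0,1,2$. Fix $c_1$ so small that $|g|\le\frac12$ and $|g''(y)|\le e^{-|y|}/8$. Then $q>0$, and
\[
-\frac{d^2}{dy^2}\log q(hy)=(\log\kappa)''-\frac{g''}{1+g}+\frac{(g')^2}{(1+g)^2}\ge\frac{e^{-|y|}}4-2|g''|\ge0 .
\]
So $q$ is a log-concave density as well.

As $\rho\to\infty$, the function $\zeta p$ converges almost everywhere to the standard exponential density, dominated by $e^{-|x|}$. Also $\sup|g|\to0$. Hence, for large $\rho_0$, both $p$ and $q$ have variance in $[\frac12,2]$ and are bounded by $\frac32$. By unimodality, $\int|p'|\le3$ and $\int|q'|\le3$.

\emph{The pair.} Put $P=p^{\otimes k}\otimes\mathcal N(0,I_{K-k})$ and $Q=q^{\otimes k}\otimes\mathcal N(0,I_{K-k})$. Their perimeters are at most $3k+\sqrt K$. If $k=1$, this is at most $4\sqrt K\le S$. If $k>1$, then $k\le S/12$, and it is at most $S/2$. So $P,Q\in\LL_{K,S}$.

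\emph{Distance before noise.} By the Riemann--Lebesgue lemma, $\int\psi^2\ge\frac14\int\phi^2$ for large $\rho_0$. Since $(\sqrt p+\sqrt q)^2\le6$,
\[
1-\int\sqrt{pq}=\frac12\int\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2}\ge c_2a^2h,\qquad c_2=\frac1{48}\int\phi^2 .
\]
Choose $C_1=192/(c_2c_1^2)$. Then $c_2ka^2h\ge8\eps$, and
\[
\TV(P,Q)\ge1-\Big(\int\sqrt{pq}\Big)^k\ge1-e^{-8\eps}\ge4\eps .
\]

\emph{Distance after noise.} Put $\tau=\sigma/h=\rho/(C_1M^4)$, and let $f=\psi*\gamma_{\tau^2}$ on $\R$. Subadditivity of TV over products and a change of variables give
\[
\TV(P_{\sigma^2},Q_{\sigma^2})\le\tfrac12kah\,\|f\|_1\le CM^2\|f\|_1 .
\]
Let $\mathcal F$ denote the Fourier transform. Cauchy--Schwarz with the weight $1+y^2$ and Plancherel's theorem give $\|f\|_1\le\|\mathcal Ff\|_2+\|(\mathcal Ff)'\|_2$. Here
\[
\mathcal Ff(\xi)=H(\xi)\,e^{-\tau^2\xi^2/2},\qquad H(\xi)=\frac{F(\xi-M)-F(\xi+M)}{2i}.
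\]
Therefore
\[
|\mathcal Ff|+|(\mathcal Ff)'|\le C(1+\tau)\,e^{-\tau^2\xi^2/4}\,\big(|H|+|H'|\big).
\]
We have $|F(\xi)|+|F'(\xi)|\le C\exp(-e^{|\xi|/2}/4)$. For $|\xi|\le M/2$, this gives $|H|+|H'|\le C\exp(-e^{M/4}/4)=Ce^{-\rho^2/4}$. For $|\xi|>M/2$, the Gaussian factor is at most $e^{-\tau^2M^2/16}$, while $\|H\|_2+\|H'\|_2\le C$. Altogether, for large $\rho_0$,
\[
\TV(P_{\sigma^2},Q_{\sigma^2})\le CM^2(1+\tau)\Big(\sqrt M\,e^{-\rho^2/4}+e^{-\rho^2/(16C_1^2M^6)}\Big)\le\exp\Big(-\frac{c\rho^2}{\log^6\rho}\Big).
\]

\emph{Sample complexity.} Let $d=\TV(P_{\sigma^2},Q_{\sigma^2})$. The two laws of the whole sample have common mass at least $1-nd$. By the triangle inequality, the risks of any estimator at $P$ and at $Q$ sum to at least $4\eps(1-nd)$. If both risks are at most $\eps$, then $2n\ge1/d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clean}]
We apply Assouad's method to a ball with caps removed. An estimator can add noise to clean samples, so it suffices to treat $\sigma=0$. For $K\le32$, the claim follows from $n^*\ge1$. Assume that $K\ge33$.

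Let $\mu$ be uniform on the centered ball $B$ of radius $R=\sqrt{K+2}$. Under $\mu$, every unit linear functional has mean $0$, variance $1$ and fourth moment at most $3$. For a unit vector $\theta$, let $C_\theta=\{x\in B:\ip x\theta>R/2\}$. This cap lies in a ball of radius $\sqrt3R/2$, so $v=\mu(C_\theta)\le(3/4)^{K/2}\le\frac1{100}$.

For uniformly random $\theta$ and any $x\in B$, we have $\Pr(x\in C_\theta)\le\Pr(\theta_1>\frac12)\le3v$. To see the last inequality, note that the density of $x_1/R$ under $\mu$ is $\frac K{K-1}(1-z^2)$ times the density of $\theta_1$. The latter is nonincreasing on $[\frac12,1]$. Hence $\E[1-\theta_1^2\mid\theta_1>\frac12]$ is at least the average of $1-z^2$ over $[\frac12,1]$, which is $\frac5{12}$.

Take $m=\lfloor1/(100v)\rfloor$ independent random caps $C_1,\dots,C_m$, and let $E_j=C_j\setminus\bigcup_{i\ne j}C_i$. Then $\E\mu(E_j)\ge v(1-3mv)\ge v/2$. Fix a realization with $\sum_j\mu(E_j)\ge mv/2\ge\frac1{400}$.

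For $b\in\{0,1\}^m$, let $P^b$ be uniform on the convex body $A_b=B\setminus\bigcup_{j:b_j=1}C_j$. We have $\mu(A_b)\ge0.99$, so $\|dP^b/d\mu-1\|_{L^2(\mu)}^2\le0.02$. By Cauchy--Schwarz, a unit linear functional has second moment within $\sqrt{0.06}$ of $1$ under $P^b$, and squared mean at most $0.02$. Surface area is monotone under inclusion of convex bodies, so $\Per(P^b)\le K/(0.99R)\le4\sqrt K$. Thus $P^b\in\LL_{K,S}$.

The sets $E_j$ are disjoint. We have $P^b(E_j)=0$ if $b_j=1$, and $P^b(E_j)\ge\mu(E_j)$ otherwise. Given an estimator $\widehat P$, set $\widehat b_j=1$ exactly when $\widehat P(E_j)<\mu(E_j)/2$. Then
\[
\TV(\widehat P,P^b)\ge\frac14\sum_j\mu(E_j)\,\mathbf 1\{\widehat b_j\ne b_j\}.
\]
Changing one bit of $b$ changes $P^b$ by at most $2v$ in TV. If $b$ is uniformly random and $n\le1/(4v)$, each bit is therefore estimated wrongly with probability at least $(1-2nv)/2\ge\frac14$. The average risk is then at least $1/6400>\eps$. Hence $n^*>\frac14(4/3)^{K/2}$, which implies the claim.
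\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the stated range, $1/s\le(48K/\eps)^2$ and $\rho\le(24K/\eps)^2$. Theorem~\ref{thm:upper}(i) therefore gives
\[
\log(2n^*)\le CK\log\frac K\eps+2\log\frac1\delta\le C'(K+\rho^2)\log\frac K\eps .
\]
If $\rho\ge\rho_0$, the lower bound follows by averaging the bounds of Theorem~\ref{thm:pair} and Lemma~\ref{lem:clean}. If $\rho<\rho_0$, the term involving $\rho$ is at most $\rho_0^2$, and Lemma~\ref{lem:clean} suffices. The last statement follows from Lemma~\ref{lem:per}(ii).
\end{proof}

\end{document}
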